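# Instrumental Variable Policy Learning without a First-Stage Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning from instrumental variables (IVs) rely on two models. One describes the causal function. The other describes the *first stage*, that is, how the instrument moves the action in each context. We determine when the second model can be dropped. Suppose that the causal function lies in a class of size $M$, and that the first stage varies arbitrarily with the context inside a set $\mathcal J$. If $\mathcal J$ is convex or satisfies an overlap condition, we show that the minimax suboptimality from $N$ samples is of order $\kappa\sqrt{\ln M/N}$ for large $N$, with universal constants. Here $\kappa$ is the ill-posedness of the *convex hull* of $\mathcal J$. When $\kappa=\infty$, no sample size suffices, even if the instrument is strong in every context. Our algorithm, LF-IV, keeps the score of DML-IV (Shao et al., 2024) but replaces the estimated first stage by a least favourable one, which need not converge to the truth. It also handles adversarial contexts and first stages, and it has a polynomial-time version for linear classes. For convex $\mathcal J$, being told the true first stage saves at most a factor $O(\ln M)$ in sample size, whatever the class.

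## 1 Introduction

Consider a platform that wants to learn which subscription plan is best for each customer. It cannot assign plans, and customers choose them for hidden reasons that also affect the outcome. It can, however, send each customer a randomly chosen recommendation, which serves as an instrument. The effect of a plan may be a simple function of the customer's profile, while the tendency to follow a recommendation is far too irregular to learn.

Existing theory says little about this situation. Two-stage methods ask for an accurate first stage. Minimax methods ask for a class of test functions that contains certain functions derived from the first stage. Double machine learning (DML) tolerates a slowly converging first stage, but still asks it to converge. This leaves a basic question open:

> *When is a correct model of the causal function alone enough to learn from an instrument, and what does it cost to have no model of the first stage?*

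Our starting point is DML-IV (Shao et al., 2024). That method replaces the observed outcome by a fitted conditional mean, so its score compares two fitted quantities and its second stage never sees an outcome. We observe that such a second stage does not need accurate nuisance parameters. It needs the fitted score to be small at the true causal function, and it needs the fitted first stage to be informative. Both can be arranged when the true first stage cannot be learnt. We choose the nuisance parameters to *minimise* the score, averaged over the current candidates. The optimality condition is a one-sided form of Neyman orthogonality that holds for nuisance errors of any size.

**Novel Contributions.**

- We propose least favourable IV regression (LF-IV). Its cumulative squared error is $O(\kappa^2\ln M)$, even when an adversary picks the context and the first stage in every round (Theorem 3.2).
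- We determine the minimax suboptimality without a first-stage model, including exactly when it tends to zero (Theorem 3.4). The optimal rate can be attained without knowing $\mathcal J$ (Theorem 3.6).
- We reduce learning with an unknown first stage in $\mathcal J$ to learning with a known first stage in its convex hull, for every finite class (Theorem 3.5).
- For $d$-dimensional linear classes, we obtain suboptimality $O(\kappa\sqrt{d\ln N/N})$ in polynomial time (Theorem 3.7).

### 1.1 Related Works

**IV Regression.** Recent rates for kernel and neural two-stage methods assume regularity of the first stage (Meunier et al., 2024; Kim et al., 2025; Baquet and Van Bever, 2026). With observed contexts, Shen et al. (2025) assume that it is differentiable in the context. Dikkala et al. (2020) assume that a test class approximates the conditional expectations of differences of candidates. Bennett et al. (2023) remove this closedness condition, but need their test class to contain a Lagrange multiplier that depends on the first stage. We use no second function class.

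Classical estimating equations remain valid under a wrong first-stage model (Robins, 1994), provided that the chosen instruments satisfy a rank condition. With a binary action and a randomised binary instrument, a known first-stage sign supplies such instruments, and we do not claim this case as new. Andrews and Armstrong (2017) give another use of a known sign. With three actions, the usual instruments can fail (Appendix B).

**Policy Learning with Instruments.** Syrgkanis et al. (2019) and Athey and Wager (2021) use orthogonal scores, with conditions on the convergence of nuisance estimates. Kallus (2018) introduced instrument-armed bandits, and Della Penna (2026) studies a version with finitely many contexts and one compliance matrix per context. Lin and Syrgkanis (2026) consider policy improvement with valid but poor instruments. Della Vecchia and Basu (2023) analyse online IV regression with a fixed linear first stage. Our bounds involve neither the number of contexts nor a first-stage estimation error.

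**Learning under Realisability Alone.** Chen and Jiang (2019) raised the corresponding question for offline reinforcement learning. Xie and Jiang (2021) gave a positive answer under strong coverage, and Foster et al. (2022) gave a negative one under weaker coverage. We know of no earlier characterisation for contextual IV problems. Our lower bound randomises the nuisance over many contexts, as in Robins and Ritov (1997).

**Least Favourable Models and Forecasting.** Convex hulls and pairwise tests are classical tools (Le Cam, 1973; Huber and Strassen, 1973; Birgé, 1983), and Theorem 3.6 follows that approach. The geometry of Theorem 3.1 appears in maximin effects (Meinshausen and Bühlmann, 2015). Obtaining orthogonality by optimising over a nuisance is the concentrating-out method (Chernozhukov et al., 2018).

Forecasts that pass prescribed tests without being accurate come from defensive forecasting (Vovk et al., 2005) and outcome indistinguishability (Dwork et al., 2021). The closest relative of Theorem 3.2 is the betting-based estimator of Appel and Kosoy (2025) for hypotheses that are convex sets of distributions. Our multiplicative update is that of Cesa-Bianchi et al. (2007). The log-determinant regulariser on lifted moments is borrowed from linear bandits (Zimmert and Lattimore, 2022).

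## 2 Preliminaries

### 2.1 Notation

The context $C$ lies in an arbitrary measurable space. The instrument $Z$ and the action $A$ lie in finite sets $\mathcal Z$ and $\mathcal A$. We write $h(c)$ for the vector $h(c,\cdot)$, and $\operatorname{osc}(v)=\max_a v(a)-\min_a v(a)$.

For a distribution $J$ on $\mathcal Z\times\mathcal A$, the symbols $\mathbb E_J$, $\|\cdot\|_J$ and $J(z)$ denote its expectation, its $L^2$ norm and its instrument marginal. Functions of $z$ alone or of $a$ alone are regarded as functions of $(z,a)$.

We fix a linear space $\mathcal V\subseteq\mathbb R^{\mathcal A}$ of possible response shapes, containing the constants and some nonconstant vector. The default is $\mathcal V=\mathbb R^{\mathcal A}$. Demand that is linear in price gives a two-dimensional $\mathcal V$.

### 2.2 Contextual IV Setting

The outcome is $R=h_0(C,A)+\epsilon$, where $\epsilon$ may be confounded with $A$. The causal function $h_0(c,a)$ is the mean outcome of imposing $a$ in context $c$, up to an additive function of $c$. The *first stage* $J(c)$ is the conditional law of $(Z,A)$ given $C=c$.

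**Assumption 2.1.**

(a) $|R|\le1$, and $h_0$ belongs to a known class $\mathcal H$. Every $h\in\mathcal H$ satisfies $|h|\le1/4$ and $h(c)\in\mathcal V$.

(b) $J(c)\in\mathcal J$ for all $c$, where $\mathcal J$ is a known set with $\inf_{J\in\mathcal J,\,z}J(z)>0$.

(c) One of the following designs holds, and the learner knows which.

- *Observational:* $\mathbb E[\epsilon\mid C,Z]=0$.
- *Randomised:* all members of $\mathcal J$ have the same instrument marginal $q$, and $\mathbb E[\epsilon\mid C,Z]$ is an arbitrary function of $C$ alone.

Any bounded problem can be rescaled to meet the numerical bounds in (a). Part (c) is the usual mean-independence restriction (Newey and Powell, 2003). The set $\mathcal J$ expresses knowledge such as monotonicity of compliance. The map $c\mapsto J(c)$ is only required to be measurable.

Let $\mathcal W=\mathbb R^{\mathcal Z}$ in the observational design, and $\mathcal W=\{w\in\mathbb R^{\mathcal Z}:\mathbb E_qw=0\}$ in the randomised design. In both cases, for every $w\in\mathcal W$ and every $h$,

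$$\mathbb E\big[w(Z)(R-h(C,A))\mid C=c\big]=\mathbb E_{J(c)}\big[w\,(h_0(c)-h(c))\big].\tag{1}$$

### 2.3 Offline IV Bandit and Online IV Regression

In the offline problem, the learner receives $N$ independent copies of $(C,Z,A,R)$ and returns a policy $\pi$. Its suboptimality is

$$\operatorname{subopt}(\pi)=\mathbb E_C\big[\max_a h_0(C,a)-h_0(C,\pi(C))\big].$$

The greedy policy $\pi_h$ of any function $h$ satisfies

$$\operatorname{subopt}(\pi_h)\le\mathbb E_C\operatorname{osc}(h(C)-h_0(C)).\tag{2}$$

In round $t$ of the online problem, an adversary who knows the past chooses $C_t$ and a law for $(Z_t,A_t,R_t)$. This law must satisfy Assumption 2.1, with the fixed $h_0$ and some $J_t\in\mathcal J$. The learner sees $C_t$, predicts $h_0(C_t)$, and then sees $(Z_t,A_t,R_t)$. We write $\mathbb E_t$ for expectation given the past and the adversary's choice. Independent sampling is a special case.

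### 2.4 The DML-IV Score

Let $T_J$ be the $L^2(J)$ projection onto $\mathcal W$. Thus $T_Jy=\mathbb E_J[y\mid Z]$ in the observational design, and $T_Jy=\mathbb E_J[y\mid Z]-\mathbb E_Jy$ in the randomised design. Define

$$\psi_J(y):=\|T_Jy\|_J^2=\max_{w\in\mathcal W}\mathbb E_J[2wy-w^2].\tag{3}$$

Then $\psi_J(y)$ is convex in $J$, and $\sqrt{\psi_J}$ is a seminorm.

For a fitted outcome regression $s\in\mathbb R^{\mathcal Z}$, the quantity $\psi_J(s-h(c))$ is the score of Shao et al. (2024), averaged over the instrument. In the randomised design it is also centred. We use the form of this score, but none of that paper's convergence results.

Let $\mathcal K$ be the closed convex hull of $\mathcal J$. The *hull ill-posedness* is

$$\kappa=\kappa(\mathcal J):=\sup\left\{\frac{\operatorname{osc}(v)}{\sqrt{\psi_J(v)}}:\ J\in\operatorname{conv}\mathcal J,\ v\in\mathcal V\text{ nonconstant}\right\}.$$

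If $\kappa<\infty$, continuity gives

$$\operatorname{osc}(v)^2\le\kappa^2\psi_J(v)\qquad\text{for all }J\in\mathcal K,\ v\in\mathcal V.\tag{4}$$

Upper bounds involving $\kappa$ are void when $\kappa=\infty$.

## 3 LF-IV Algorithm

We first construct the nuisance parameters, then describe the learner, and then derive suboptimality bounds. All proofs are in Appendix C. Until Section 3.4, $|\mathcal H|=M$ with $2\le M<\infty$.

### 3.1 One-Sided Orthogonality

Fix a context, and let $\mu$ be a distribution of candidate vectors $h\in\mathbb R^{\mathcal A}$ with mean $\bar h$ and finite second moments. Set

$$\hat J\in\operatorname*{arg\,min}_{J\in\mathcal K}\ \mathbb E_{h\sim\mu}\,\psi_J(\bar h-h),\qquad \hat s=\mathbb E_{\hat J}[\bar h\mid Z],\qquad w_h=T_{\hat J}(\bar h-h).\tag{5}$$

This is a convex program. The pair $(\hat s,\hat J)$ minimises the average score, so $\hat J$ is the first stage under which the candidates are hardest to tell apart. Note that

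$$\psi_{\hat J}(\hat s-h)=\psi_{\hat J}(\bar h-h)=\|w_h\|_{\hat J}^2.$$

We break ties by least Euclidean norm, which is a measurable rule.

**Theorem 3.1 (One-sided orthogonality).** *For every $J\in\mathcal K$ and $u\in\mathbb R^{\mathcal A}$,*

$$\mathbb E_{h\sim\mu}\,\mathbb E_J[w_h(u-h)]\ \ge\ \tfrac12\,\mathbb E_{h\sim\mu}\big[\|w_h\|_{\hat J}^2+\|w_h\|_J^2\big].$$

The difference between the two sides is half the derivative of the average score in the direction of $J$. Neyman orthogonality asks for such a derivative to vanish at the true nuisance. Here we control its sign at the fitted nuisance, however far away the truth is.

### 3.2 Learning Causal Effects

**Algorithm 1: LF-IV**

*Input:* $\mathcal H$, $\mathcal K$, and two folds of $n=\lfloor N/2\rfloor$ samples each.

1. Set $W_1(h)=1$ for all $h\in\mathcal H$.
2. For each sample $t=1,\dots,n$ of the first fold:
   - Let $\mu_t\propto W_t$. Applying (5) to the law of $h(c)$ under $\mu_t$ defines functions $\bar h_t(c)$, $\hat J_t(c)$ and $\hat s_t(c)$. Predict $\bar h_t(C_t)$.
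   - With $\hat J_t$ and $w_h$ evaluated at $C_t$, set
   $$g_t(h)=\tfrac12\|w_h\|_{\hat J_t}^2+\tfrac12w_h(Z_t)^2-w_h(Z_t)\big(R_t-h(C_t,A_t)\big).$$
   - Update $W_{t+1}(h)=W_t(h)\,(1+g_t(h)/30)$.
3. At each context, average the nuisance parameters:
$$\bar J=\frac1n\sum_t\hat J_t,\qquad \bar s(z)=\frac{\sum_t\hat J_t(z)\hat s_t(z)}{\sum_t\hat J_t(z)}.$$
4. Return the $\hat h\in\mathcal H$ that minimises the mean of $\psi_{\bar J(c)}(\bar s(c)-h(c))$ over the contexts of the second fold.

Steps 1 and 2 form an online learner. Step 4 is the second stage of DML-IV with a single sample split.

**Theorem 3.2 (Online IV regression).** *Let $x_t=\psi_{\hat J_t(C_t)}(\hat s_t(C_t)-h_0(C_t))$. Against any adversary and for any $n$,*

$$\mathbb E\sum_{t\le n}x_t\le120\ln M.$$

*Moreover, for any $\zeta\in(0,1)$, with probability at least $1-\zeta$,*

$$\sum_{t\le n}\operatorname{osc}\big(\bar h_t(C_t)-h_0(C_t)\big)^2\le\kappa^2\big(120\ln M+240\ln(1/\zeta)\big).$$

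For independent samples, write $\Psi(h)=\mathbb E_C\,\psi_{\bar J(C)}(\bar s(C)-h(C))$ for the fitted population score.

**Theorem 3.3 (Convergence of the LF-IV estimator).** *In the offline problem,*

$$\mathbb E\,\Psi(h_0)\le\frac{120\ln M}{n},\qquad \mathbb E\,\mathbb E_C\operatorname{osc}(\hat h(C)-h_0(C))^2\le\frac{724\,\kappa^2\ln M}{n}.$$

The fitted nuisance parameters therefore satisfy the IV equation at $h_0$ up to a fast rate, although each may stay far from its true value.

### 3.3 Suboptimality Bounds

The following condition is used only for lower bounds. We say that $\mathcal J$ has *overlap* $\alpha\in(0,1]$ if every $J\in\operatorname{conv}\mathcal J$ is a finite mixture of laws $J_j\in\mathcal J$ with $J_j\ge\alpha J$ entrywise. Every convex set has overlap $1$. A set whose entries are all at least $\alpha$ has overlap $\alpha$.

Define the minimax suboptimality by

$$\mathfrak R_N(\mathcal J,M)=\sup_{|\mathcal H|\le M}\ \inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb E\operatorname{subopt}(\hat\pi).$$

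The outer supremum includes the choice of context space. An instance consists of $h_0$ and a distribution satisfying Assumption 2.1.

**Theorem 3.4 (Minimax suboptimality).** *If $\mathcal J$ has overlap $\alpha$, then for all $N,M\ge2$,*

$$\frac1{20}\min\left\{\alpha,\ \kappa\sqrt{\frac{\ln M}{N}}\right\}\ \le\ \mathfrak R_N(\mathcal J,M)\ \le\ 47\,\kappa\sqrt{\frac{\ln M}{N}}.$$

*In particular, $\mathfrak R_N\to0$ if and only if $\kappa<\infty$. LF-IV attains the upper bound, which does not require overlap.*

Suppose instead that the function $J(\cdot)$ is revealed to the learner. The same proofs then give the same rate with the supremum in $\kappa$ restricted to $\mathcal J$: use $\{J(c)\}$ in place of $\mathcal K$ for the upper bound, and a singleton for the lower bound. So the cost of having no first-stage model is the replacement of $\mathcal J$ by its convex hull.

Theorem 3.4 concerns the hardest class of a given size. The next result applies to each class separately, and it remains informative when $\kappa=\infty$.

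**Theorem 3.5 (Reduction to a known first stage).** *Fix $\mathcal H$. Consider a learner that is given $J(\cdot)$ and $m$ samples. Suppose that, on every instance with first stages in $\mathcal K$, it has suboptimality at most $\varepsilon$ with probability at least $1-\zeta$. Then a learner that is not given $J(\cdot)$ achieves suboptimality at most $\varepsilon$ from $n+m$ samples, with probability at least*

$$1-\zeta-8\sqrt{m\ln M/n}.$$

IV lower bounds are commonly proved by revealing the first stage (Chen and Reiss, 2011). Theorem 3.5 gives a converse. For closed convex $\mathcal J$ and constant confidence levels, revealing it changes the sample complexity by at most a factor $O(\ln M)$.

The learner can also dispense with knowing $\mathcal J$.

**Theorem 3.6 (Unknown set of first stages).** *There is a learner that knows only $\mathcal H$, the design and, in the randomised design, $q$, with the following property. For every $\mathcal J$ with $\kappa<\infty$,*

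$$\mathbb E\operatorname{subopt}(\hat\pi)\le12\,\kappa\sqrt{\frac{\ln M+D}{N}},$$

*where $D<\infty$ depends only on $\mathcal J$, $\mathcal V$ and the design.*

### 3.4 Linear Classes

Let $h_\theta(c,a)=\theta^\top\phi(c,a)$, where $\theta\in\mathbb R^d$, $\|\theta\|_2\le1$ and $\|\phi\|_2\le1/4$. Appendix A describes a computationally efficient variant, CE-LF-IV, that stores only the first two moments of $\mu_t$.

**Theorem 3.7 (Polynomial time).** *Against any adversary, the predictions $h_{\bar\theta_t}$ of CE-LF-IV satisfy*

$$\mathbb E\sum_{t\le N}\operatorname{osc}\big(h_{\bar\theta_t}(C_t)-h_0(C_t)\big)^2\le\kappa^2\big(32(d+1)\ln N+12\big).$$

*In the offline problem, the greedy policy for $N^{-1}\sum_t\bar\theta_t$ has expected suboptimality at most $\kappa\sqrt{(32(d+1)\ln N+12)/N}$.*

*If $\mathcal K$ is given by linear inequalities, the same bounds, with a larger constant in place of $12$, are attained in time polynomial in $N$, $d$, the description length of $\mathcal K$ and $1/\min_{J\in\mathcal K,z}J(z)$.*

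Under overlap $\alpha$, there is a lower bound of $\kappa\sqrt{d/N}/16$ for $N\ge\kappa^2d^2/\alpha^2$ (Appendix C.3). The offline rate is therefore optimal up to $\sqrt{\ln N}$.

## 4 Examples

We evaluate $\kappa$ for several designs, taking $\mathcal V=\mathbb R^{\mathcal A}$ and writing $P(a\mid z)=J(z,a)/J(z)$.

### 4.1 Randomised Recommendations

Let $\mathcal Z=\mathcal A=\{0,\dots,K\}$ with $q$ uniform. Action $0$ is the default, and instrument $0$ means no recommendation. Suppose that recommending $z\ge1$ moves at least a fraction $\gamma\in(0,1]$ of customers away from the default, and increases no action other than $z$:

$$P(0\mid z)\le P(0\mid0)-\gamma,\qquad P(a\mid z)\le P(a\mid0)\quad(a\ne z).$$

This set is convex. Given nonconstant $v$, choose $j$ maximising $|v(j)-v(0)|$. After a change of sign, $v(j)=\max v$ and $v(j)-v(0)\ge\operatorname{osc}(v)/2$. With $y=\mathbb E_J[v\mid Z]$,

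$$y(j)-y(0)=\sum_{a\ne j}\big(P(a\mid0)-P(a\mid j)\big)\big(v(j)-v(a)\big)\ge\gamma\operatorname{osc}(v)/2.$$

Since $\psi_J(v)=\operatorname{Var}_q(y)\ge(y(j)-y(0))^2/(2(K+1))$, we obtain $\kappa\le\sqrt{8(K+1)}/\gamma$.

Conversely, take $P(0\mid0)=1$, and $P(z\mid z)=\gamma=1-P(0\mid z)$ for $z\ge1$. The vector $v=\mathbf 1\{a=1\}$ gives $\kappa\ge\sqrt{K+1}/\gamma$. Hence

$$\mathfrak R_N\asymp\min\left\{1,\ \frac1\gamma\sqrt{\frac{K\ln M}{N}}\right\},$$

however irregularly compliance depends on the context.

### 4.2 Strong Instruments that Do Not Suffice

Let $Z$ be a fair coin and let $A$ be binary. Suppose that, depending on the context, $P(z\mid z)$ equals $0.9$ for both $z$ or $0.1$ for both $z$. The causal effect is identified everywhere by a strong instrument. However, the midpoint of the two laws makes $A$ independent of $Z$. Thus $\kappa=\infty$ and $\alpha=1/9$, so $\mathfrak R_N\ge1/180$ for every $N$, already for $M=2$.

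Some condition such as overlap is needed here. If $0.9$ and $0.1$ are replaced by $1$ and $0$, then $\kappa$ is still infinite. But $A$ is now itself a randomised instrument, and the problem is learnable.

### 4.3 Observational Instruments

Monotonicity is not enough when the instrument propensity is also unmodelled. Consider the following two laws.

| | $J(Z=1)$ | $P(1\mid0)$ | $P(1\mid1)$ |
|---|---|---|---|
| $J_1$ | 0.8 | 0.1 | 0.4 |
| $J_2$ | 0.2 | 0.6 | 0.9 |

The instrument raises take-up by $0.3$ under both. Their midpoint has $P(1\mid0)=P(1\mid1)=1/2$, an instance of Simpson's paradox. By Theorem 3.4, the minimax suboptimality does not tend to zero.

Majority compliance is enough. Let $\mathcal Z=\mathcal A$, $J(z)\ge\beta$ and $P(z\mid z)\ge(1+\gamma)/2$. These constraints are linear in $J$. At an index $j$ maximising $|v(j)|$, we have $|\mathbb E_J[v\mid Z=j]|\ge\gamma|v(j)|$. Therefore $\kappa\le2/(\gamma\sqrt\beta)$.

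## 5 Conclusion

For convex or overlapping sets of first stages, a model of the causal function alone suffices for uniform policy learning exactly when the convex hull has finite ill-posedness. That quantity also determines the minimax rate, which the DML-IV score attains with least favourable nuisance parameters.

Our results concern finite action and instrument sets, and the lower bound is for the mean-independence model. Sets without overlap, full independence of the noise, and efficient algorithms for general nonlinear classes remain open.

# Appendix

## A Computationally Efficient CE-LF-IV

Write $\xi_\theta=(1,\theta)\in\mathbb R^{d+1}$, with coordinates indexed from $0$, and let

$$\mathcal X=\{X\succeq0:\ X_{00}=1,\ \operatorname{tr}X\le2\}.$$

For $X\in\mathcal X$, let $\mu_X$ be the possibly degenerate Gaussian law of $\theta$ with $\mathbb E\,\xi_\theta\xi_\theta^\top=X$. It satisfies $\mathbb E\|\theta\|_2^2\le1$.

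**Algorithm 2: CE-LF-IV.** For $t=1,\dots,N$:

1. Let $X_t$ maximise $F_t(X)=\frac18\sum_{i<t}\operatorname{tr}(G_iX)+\ln\det X$ over $\mathcal X$. Predict with the mean $\bar\theta_t$ of $\mu_{X_t}$.
2. Apply (5) to the law of $h_\theta(C_t)$ under $\mu_{X_t}$, obtaining $\hat J_t$ and $w_\theta$.
3. Observe $(Z_t,A_t,R_t)$, and let $G_t$ be the symmetric matrix for which

$$\xi_\theta^\top G_t\xi_\theta=\tfrac14\|w_\theta\|_{\hat J_t}^2-w_\theta(Z_t)\big(R_t-h_\theta(C_t,A_t)\big)\qquad\text{for all }\theta.$$

Such a matrix exists because $w_\theta$ and the residual are affine in $\theta$.

## B Failure of Standard Estimating Equations

For a linear class, the usual instruments are affine in the features. They can be uninformative even in the design of Section 4.1.

Take $K=2$, $d=1$ and $\gamma=1/105$. Let the context $c=(c_1,c_2)$ be uniform on the eight points $\pm(1,2)$, $\pm(1,3)$, $\pm(2,1)$, $\pm(3,1)$. Set $\phi(c,0)=0$ and $\phi(c,a)=c_a/12$ for $a=1,2$.

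Under $Z=0$, the action is uniform. Recommendation $1$ moves mass $p$ from action $0$, and mass $p'$ from action $2$, to action $1$. We take

$$(p,p')=\begin{cases}(\gamma,35\gamma)&c=\pm(1,2),\\(21\gamma,0)&c=\pm(1,3),\\(\gamma,0)&\text{otherwise.}\end{cases}$$

Recommendation $2$ is defined by exchanging the indices $1$ and $2$.

Let $\delta_z(c)=12(\mathbb E[\phi\mid c,z]-\mathbb E[\phi\mid c,0])$. Then $\delta_1(c)=pc_1+p'(c_1-c_2)$ is odd in $c$. At the four positive points it equals $-34\gamma$, $21\gamma$, $2\gamma$ and $3\gamma$, and

$$-34(1,2)+21(1,3)+2(2,1)+3(3,1)=0.$$

So $\delta_1$, and likewise $\delta_2$, is orthogonal to every affine function of $c$. If $w(c,\cdot)\in\mathcal W$ is affine in $c$, it follows that $\mathbb E[w(C,Z)\phi(C,A)]=0$. Every $\theta$ then solves the population equation $\mathbb E[w(C,Z)(R-h_\theta(C,A))]=0$.

## C Omitted Proofs

### C.1 One-Sided Orthogonality

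*Proof of Theorem 3.1.* Since $\mathbb E_\mu w_h=0$, we may take $u=\bar h$. Put $v_h=\bar h-h$ and $F(J)=\mathbb E_\mu\psi_J(v_h)$. For $r\in(0,1]$, let $J_r=(1-r)\hat J+rJ$ and $w_h^r=T_{J_r}v_h$. By optimality of $\hat J$ and (3),

$$
\begin{aligned}
F(\hat J)\le F(J_r)&=\mathbb E_\mu\mathbb E_{J_r}\big[2w_h^rv_h-(w_h^r)^2\big]\\
&\le(1-r)F(\hat J)+r\,\mathbb E_\mu\mathbb E_J\big[2w_h^rv_h-(w_h^r)^2\big].
\end{aligned}
$$

Hence the last expectation is at least $F(\hat J)=\mathbb E_\mu\|w_h\|_{\hat J}^2$. The instrument marginals are positive, so $T_{J_r}\to T_{\hat J}$ as $r\to0$. Taking this limit and rearranging proves the claim. ∎

### C.2 Convergence Guarantees

For finite classes, Assumption 2.1 gives $|w_h|\le1$, $\|w_h\|_{\hat J}^2\le1/4$ and $|R-h(C,A)|\le5/4$.

*Proof of Theorem 3.2.* Write $\eta=1/30$ and $\rho_h=R_t-h(C_t,A_t)$. We have $g_t(h)\ge-\rho_h^2/2\ge-1$, so all weights are positive. By (1),

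$$\mathbb E_tg_t(h)=\tfrac12\|w_h\|_{\hat J_t}^2+\tfrac12\|w_h\|_{J_t}^2-\mathbb E_{J_t}\big[w_h(h_0(C_t)-h(C_t))\big].$$

By Theorem 3.1 with $u=h_0(C_t)$, the $\mu_t$-average of this expression is nonpositive. Thus $S_t=\sum_hW_t(h)$ is a supermartingale with $S_1=M$.

We next follow the weight of $h_0$. Let $w=w_{h_0}$, $g=g_t(h_0)$ and $y=(x_t+\|w\|_{J_t}^2)/2$. Then $\mathbb E_tg=y$. Also

$$g=x_t/2+w(Z_t)\big(w(Z_t)/2-\rho_{h_0}\big),$$

and the last bracket has absolute value at most $7/4$. Therefore

$$\mathbb E_tg^2\le\frac{x_t^2}2+\frac{49}8\|w\|_{J_t}^2\le13y.$$

The identity $(1+a)^{-1}=1-a+a^2/(1+a)$ now gives

$$\mathbb E_t\frac1{1+\eta g}\le1-\eta y+\frac{13\eta^2y}{1-\eta}\le1-\frac y{60}\le e^{-x_t/120}.$$

So $B_t=\exp(\sum_{i<t}x_i/120)/W_t(h_0)$ is a supermartingale with $B_1=1$. Since $W_{n+1}(h_0)\le S_{n+1}$, Cauchy–Schwarz yields

$$\mathbb E\exp\Big(\sum_{t\le n}x_t/240\Big)\le\mathbb E\sqrt{B_{n+1}S_{n+1}}\le\sqrt M.$$

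Jensen's inequality proves the first claim. The second follows from Markov's inequality and (4), because $x_t=\psi_{\hat J_t(C_t)}(\bar h_t(C_t)-h_0(C_t))$ and $\hat J_t(C_t)\in\mathcal K$. ∎

*Proof of Theorem 3.3.* Fix a context and suppress it from the notation. By the definition of $(\bar s,\bar J)$, every $w\in\mathcal W$ satisfies

$$\mathbb E_{\bar J}[2w(\bar s-h_0)-w^2]=\frac1n\sum_t\mathbb E_{\hat J_t}[2w(\hat s_t-h_0)-w^2].$$

By (3), $\psi_{\bar J}(\bar s-h_0)\le n^{-1}\sum_t\psi_{\hat J_t}(\hat s_t-h_0)$. The functions $(\hat s_t,\hat J_t)$ are independent of $C_t$. Hence

$$\mathbb E\Psi(h_0)\le\frac1n\,\mathbb E\sum_tx_t\le\frac{120\ln M}n.$$

Let $\hat\Psi$ be the empirical score in Step 4. Any random variable $Y\in[0,1]$ satisfies $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. Conditionally on the first fold, each $h$ therefore satisfies $\mathbb E\exp(n[\Psi(h)/2-\hat\Psi(h)])\le1$. Summing over $h$ and applying Jensen's inequality gives

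$$\mathbb E\max_h\big[\Psi(h)/2-\hat\Psi(h)\big]\le\frac{\ln M}n.$$

Since $\hat\Psi(\hat h)\le\hat\Psi(h_0)$, we get $\mathbb E\Psi(\hat h)\le242\ln M/n$. Finally, $\bar J(c)\in\mathcal K$, so (4) gives

$$\mathbb E_C\operatorname{osc}(\hat h(C)-h_0(C))^2\le2\kappa^2\big(\Psi(\hat h)+\Psi(h_0)\big).$$

Taking expectations completes the proof. ∎

### C.3 Minimax Suboptimality

We use the following fact. For two distributions on $\{-1,1\}$ with means $a$ and $b$, bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}\le\frac{(a-b)^2}{1-b^2}.\tag{6}$$

*Proof of Theorem 3.4.* The upper bound follows from (2), Theorem 3.3 and $n\ge N/3$.

For the lower bound, fix a finite $k\in(0,\kappa)$. Choose $J\in\operatorname{conv}\mathcal J$ and $v\in\mathcal V$ with $\operatorname{osc}(v)=1$ and $\psi_J(v)\le k^{-2}$. Subtracting $\mathbb E_Jv$ does not increase $\psi_J(v)$, so we may assume $\mathbb E_Jv=0$. Then $|v|\le1$, and $y=\mathbb E_J[v\mid Z]$ satisfies $\|y\|_J^2\le k^{-2}$ in either design.

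Write $J=\sum_j\lambda_jJ_j$ with $J_j\in\mathcal J$ and $J_j\ge\alpha J$. Set

$$d=\lfloor\log_2M\rfloor,\qquad \tau=\tfrac14\min\{\alpha,\ k\sqrt{d/N}\}.$$

**The instances.** Contexts are pairs $(i,\ell)\in\{1,\dots,d\}\times\mathbb N$. The class consists of

$$h_\sigma((i,\ell),a)=\tau\sigma_iv(a),\qquad\sigma\in\{-1,1\}^d.$$

Let $C$ be uniform on the contexts with $\ell\le L$. Give each context a fixed type $j$ and the first stage $J_j$. When $J_j(z,a)>0$, let $R\in\{-1,1\}$ have conditional mean

$$\tau\sigma_i\left[v(a)+\frac{J(z,a)}{J_j(z,a)}\big(y(z)-v(a)\big)\right].\tag{7}$$

Its absolute value is at most $\tau(1+1/\alpha)\le1/2$. The support of $J_j$ contains that of $J$, and $\sum_aJ(z,a)(y(z)-v(a))=0$. Hence $\mathbb E[R-h_\sigma(C,A)\mid C,Z]=0$, and every assignment of types gives a valid instance.

**Averaging over types.** Draw the types independently from $\lambda$. Let $Q_\sigma$ be the law of one observation when its type is drawn afresh. The actual sample can be coupled with $Q_\sigma^{\otimes N}$ so that they agree unless a context repeats. A repeat has probability at most $N^2/L$.

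Under $Q_\sigma$, the pair $(Z,A)$ has law $J$ in every context. Multiplying (7) by $\lambda_jJ_j(z,a)$ and summing over $j$ shows that the conditional mean of $R$ is $\tau\sigma_iy(z)$. If $\sigma$ and $\sigma'$ differ in one coordinate, (6) gives

$$\mathrm{KL}\big(Q_\sigma^{\otimes N}\,\|\,Q_{\sigma'}^{\otimes N}\big)\le\frac Nd\cdot\frac{4\tau^2k^{-2}}{1-\tau^2}\le\frac4{15}.$$

By Pinsker's inequality, the total variation distance is below $1/2$.

**Bounding the loss.** At context $(i,\ell)$, action $a$ loses $\tau(\max v-v(a))$ if $\sigma_i=1$, and $\tau(v(a)-\min v)$ if $\sigma_i=-1$. These losses are nonnegative and sum to $\tau$. For two sign vectors differing only at $i$, the expected losses of any learner at this context therefore sum to at least $\tau/2$.

Averaging over $\sigma$ and the context gives expected suboptimality at least $\tau/4$ under the laws $Q_\sigma^{\otimes N}$. By the coupling, some valid instance has expected suboptimality at least $\tau/4-\tau N^2/L$.

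The class does not depend on $L$, so we may let $L\to\infty$. Letting $k\uparrow\kappa$ and using $d\ge\ln M/(2\ln2)$ gives the stated bound. ∎

For the linear lower bound in Section 3.4, use this construction with the given $d$. Take $\phi((i,\ell),a)=v(a)e_i/4$ and $\theta=4\tau\sigma$. If $N\ge\kappa^2d^2/\alpha^2$, then $\|\theta\|_2\le1$ and $\tau/4=k\sqrt{d/N}/16$.

### C.4 Reduction to a Known First Stage

*Proof of Theorem 3.5.* Compute $(\bar s,\bar J)$ from $n$ samples, and condition on them. For each of $m$ further contexts $c$, simulate $(Z,A)\sim\bar J(c)$ and an outcome in $\{-1,1\}$ with mean $\bar s(c,Z)$. Run the given learner on these data, telling it that the first stage is $\bar J$.

Compare this with the distribution in which the outcome instead has mean

$$\nu(c)=\bar s(c)-T_{\bar J(c)}\big(\bar s(c)-h_0(c)\big).$$

In the observational design, $\nu=\mathbb E_{\bar J}[h_0\mid Z]$. In the randomised design, $\nu=\mathbb E_{\bar J}[h_0\mid Z]+\mathbb E_{\bar J}[\bar s-h_0]$. In both cases $|\nu|\le3/4$, and the comparison distribution is a valid instance with first stage $\bar J(c)\in\mathcal K$. It has the same context law and the same $h_0$ as the original instance. So the learner succeeds on it with probability at least $1-\zeta$, for the same suboptimality function.

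Since $|\bar s|\le1/4$, (6) bounds the divergence between the two $m$-sample laws by $\frac{16}{15}m\Psi(h_0)$. By Pinsker's inequality, Jensen's inequality and Theorem 3.3, their expected total variation distance is at most

$$\sqrt{\frac8{15}\cdot\frac{120\,m\ln M}{n}}=8\sqrt{\frac{m\ln M}{n}}.\qquad∎$$

### C.5 Unknown Set of First Stages

*Proof of Theorem 3.6.* Enumerate as $\mathcal K_1,\mathcal K_2,\dots$ all polytopes of first stages with rational vertices and positive instrument marginals. In the randomised design, fix the marginal $q$ and use the coordinates $P(a\mid z)$.

**Approximating the hull.** Some $\mathcal K_{j_*}$ contains $\mathcal K$ and has ill-posedness at most $2\kappa$. To see this, intersect the closed cells of a fine rational grid with the polytope of all first stages. Take the convex hull of the pieces that meet $\mathcal K$. This rational polytope contains $\mathcal K$ and lies in an arbitrarily small neighbourhood of it.

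By centring, the ratio defining $\kappa$ need only be taken over the compact set $\{v\in\mathcal V:\operatorname{osc}(v)=1,\ |v|\le1\}$. On this set, $\psi_J(v)$ is uniformly continuous for $J$ near $\mathcal K$. A sufficiently fine grid therefore works.

**The learner.** For each $j$, pair $(h,h')$ and context $c$, let $\hat J$ minimise $\psi_J(h'(c)-h(c))$ over $\mathcal K_j$. Put $w(c)=T_{\hat J}(h'(c)-h(c))$, so that $|w|\le1$. Let $S_j(h,h')$ be the sum over the sample of

$$Y=w(C,Z)\big(R-h(C,A)\big)-\tfrac14w(C,Z)^2.$$

Return the greedy policy of an $\hat h$ minimising

$$\Gamma(h)=\max_{j,h'}\big\{S_j(h,h')/9-\ln(j(j+1))\big\}.$$

The maximum is attained because $|S_j|\le3N/2$ and the penalty diverges.

**Analysis.** We have $Y^2\le\frac94w^2$, and $e^a\le1+a+a^2$ for $|a|\le1$. If $h=h_0$, then (1) gives $\mathbb EY=-\mathbb Ew^2/4$, so $\mathbb Ee^{Y/9}\le1$. Summing over $j$ and $h'$ gives $\mathbb Ee^{\Gamma(h_0)}\le M$.

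Now take $j=j_*$ and $h'=h_0$, and write $\Delta(h)=\mathbb E_C\|w(C)\|_{\hat J}^2$. Apply Theorem 3.1 with $\mu$ uniform on $\{h(c),h_0(c)\}$. Together with (1), it gives

$$\mathbb EY\ge\Delta(h)/2+\mathbb Ew^2/4.$$

Hence $\mathbb Ee^{-Y/9}\le e^{-\Delta(h)/18}$. The variable

$$\Gamma'=\max_h\big\{N\Delta(h)/18-S_{j_*}(h,h_0)/9\big\}$$

therefore satisfies $\mathbb Ee^{\Gamma'}\le M$. Since $\Gamma(\hat h)\le\Gamma(h_0)$,

$$N\Delta(\hat h)/18\le\Gamma'+\Gamma(h_0)+\ln(j_*(j_*+1)).$$

By Jensen's inequality, $\mathbb E\Delta(\hat h)\le36(\ln M+D)/N$ with $D=\ln(j_*+1)$. Finally, $\mathbb E_C\operatorname{osc}(\hat h(C)-h_0(C))^2\le4\kappa^2\Delta(\hat h)$, and (2) completes the proof. ∎

### C.6 Linear Classes

*Proof of Theorem 3.7.* Put $\eta=1/8$, $\Lambda_t=F_t(X_t)$ and $E_t=\eta X_t^{1/2}G_tX_t^{1/2}$. In round $t$, define

$$V(z)=\mathbb E_{\mu_{X_t}}w_\theta(z)^2,\qquad \hat V=\mathbb E_{\hat J_t}V(Z),\qquad V'=\mathbb E_{J_t}V(Z).$$

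We have $w_\theta(z)=\beta_z^\top(\bar\theta_t-\theta)$ for vectors with $\|\beta_z\|_2\le1/2$. Thus $V(z)\le1/4$.

**One round.** By (1) and Theorem 3.1,

$$\mathbb E_t\operatorname{tr}(G_tX_t)\le-\hat V/4-V'/2.\tag{8}$$

For any vectors $a$ and $b$,

$$\big\|X^{1/2}\tfrac12(ab^\top+ba^\top)X^{1/2}\big\|_F\le\sqrt{a^\top Xa}\,\sqrt{b^\top Xb}.$$

The residual has $L^2(\mu_{X_t})$ norm at most $5/4$. Applying the inequality to each term of $G_t$ gives $\|E_t\|_F\le\eta\big(\hat V/4+\frac54\sqrt{V(Z_t)}\big)$. Consequently,

$$\|E_t\|_F\le\tfrac12,\qquad \mathbb E_t\|E_t\|_F^2\le\eta^2(\hat V+4V').\tag{9}$$

For positive definite $X\in\mathcal X$, let $U=X_t^{-1/2}XX_t^{-1/2}$. First-order optimality of $X_t$ gives

$$F_t(X)\le\Lambda_t+\ln\det U-\operatorname{tr}(U-I).\tag{10}$$

Add $\eta\operatorname{tr}(G_tX)=\operatorname{tr}(E_tU)$ to both sides and maximise the right side over all $U\succ0$. The maximiser is $(I-E_t)^{-1}$, so

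$$\Lambda_{t+1}-\Lambda_t\le-\ln\det(I-E_t)\le\operatorname{tr}E_t+\|E_t\|_F^2.$$

By (8) and (9), the right side has nonpositive conditional mean. Hence $\mathbb E\Lambda_{N+1}\le\Lambda_1=\ln\det X_1$.

**Comparison with the truth.** Write $h_0=h_{\theta_0}$, and let

$$X'=(1-1/N)\,\xi_{\theta_0}\xi_{\theta_0}^\top+X_1/N\in\mathcal X.$$

Then $\ln\det X'\ge\Lambda_1-(d+1)\ln N$. For any $X\in\mathcal X$ we have $\mathbb E_{\mu_X}w_\theta(z)^2\le1$, and therefore $|\operatorname{tr}(G_tX)|\le3/2$. Evaluating $F_{N+1}$ at $X'$ gives

$$\Lambda_{N+1}-\Lambda_1\ge\eta\Big(\sum_t\xi_{\theta_0}^\top G_t\xi_{\theta_0}-3\Big)-(d+1)\ln N.$$

By (1), $\mathbb E_t[\xi_{\theta_0}^\top G_t\xi_{\theta_0}]=\frac14\|w_{\theta_0}\|_{\hat J_t}^2$. Taking expectations,

$$\mathbb E\sum_t\|w_{\theta_0}\|_{\hat J_t}^2\le32(d+1)\ln N+12.$$

The online bound follows from (4). The offline bound follows from (2), because $\bar\theta_t$ is independent of $C_t$ and $\operatorname{osc}^2$ is convex.

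**Running time.** The two optimisation problems enter the proof only through their first-order conditions, in (8) and (10). A slack of $1/N$ in each changes only the additive constant.

The objective in (5) is convex. Its gradient has a Lipschitz constant polynomial in $|\mathcal Z|$, $|\mathcal A|$ and $1/\min_{J,z}J(z)$.

For the other problem, $X_1=\operatorname{diag}(1,I_d/d)$. Optimality of $X_t$ in the direction of $X_1$ gives $\operatorname{tr}(X_t^{-1}X_1)\le d+1+N$. Thus $X_t\succeq I/(d(d+1+N))$, and $F_t$ has polynomially bounded curvature on a neighbourhood of $X_t$ of inverse-polynomial radius.

Inverse-polynomial accuracy in both convex programs therefore gives the required slack, and standard convex optimisation attains it in polynomial time. ∎
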